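# A maximum principle for the logit mapping and implications for the accuracy and computation of stochastic user equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the logit stochastic user equilibrium (SUE) can amplify a disturbance. The eigenvalues of the Jacobian of the logit mapping suggest that congestion only damps disturbances, but this Jacobian is not symmetric. For trips from one origin over all paths of an acyclic network, we show that one additional vehicle changes any link flow by at most two vehicles, whatever the network, demand, dispersion parameter and non-decreasing link costs. The constant two is sharp, whereas the deterministic constant is one. The proof assigns two labels to each node, which turns the Newton system into a directed Eulerian Laplacian system with a maximum principle. This yields a global error bound in terms of the fixed-point residual alone, and a checkable condition for quadratic convergence of Newton's method. It also yields an algorithm that finds the SUE on $N$ links in $N^{3/2}$ operations, up to factors polylogarithmic in the data and the accuracy. For arbitrary path sets, amplification is bounded by a constant that depends only on the paths, but it can be exponential even with one origin-destination pair.

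## 1 Introduction

Iterative methods for SUE usually stop when the current flows are close to the "target" flows given by the logit mapping. This residual is observable, but the quantity of interest is the distance to equilibrium. To first order, the two are related by $(\mathbf I-\mathcal K)^{-1}$, where $\mathcal K$ is the reduced Jacobian of Bagchi and Boyles (2026). The same matrix produces their Newton step and governs the response of the equilibrium to demands and tolls.

Bagchi and Boyles proved that the eigenvalues of $\mathcal K$ are real and non-positive, so those of $(\mathbf I-\mathcal K)^{-1}$ lie in $(0,1]$. Since $\mathcal K$ is not symmetric, this does not bound the effect on any particular link. In this paper we ask how many vehicles one additional or misplaced vehicle can displace.

The answer is two for a *bush*, meaning one origin, any number of destinations, and all paths of an acyclic network. Bushes are the path sets of Dial's loading and the subproblems of origin-based assignment. An eight-link network shows that two cannot be lowered, for any value of the dispersion parameter. Perception errors therefore double the worst-case sensitivity of the deterministic model.

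The deterministic bound reflects the behavior of resistor networks. The logit model adds a negative resistance at each node, so that reasoning does not carry over. We will show that with two labels per node, every label is again an average of its neighbors, now in a directed graph in which inflow equals outflow at each vertex.

This structure has two algorithmic consequences. First, it gives a test for when to switch to Newton steps, a point on which Bagchi and Boyles had no simple criterion. The test does not involve the demand, the capacities or the dispersion parameter. Second, Newton systems can be passed to nearly linear time solvers for directed Laplacians, which leads to a subquadratic algorithm.

These results do not cover the coupling between several origins. They also fail for enumerated path sets, where we give a weaker bound and an exponential example. The paper is theoretical and reports no runtimes.

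Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 proves the maximum principle. Section 5 derives the sensitivity and error bounds, and Section 6 the algorithms. Section 7 treats other path sets, and Section 8 concludes.

## 2 Literature review

Dial (1971) introduced logit loading on acyclic networks, and Fisk (1980) formulated SUE as a strictly convex program. Akamatsu (1997) expressed the path entropy in that program as a link entropy minus a node entropy. Our Lemma 1 is a linearization of this classical structure.

Ying and Miyagi (2001) showed how to compute derivatives of the SUE with Dial's algorithm, and Patriksson (2004) related such derivatives to the deterministic limit. These papers give formulas for a given instance. Recent quantitative bounds depend on strong convexity constants (Fosgerau and Sørensen, 2026) or require weak feedback (Wang, 2026). Bagchi and Boyles (2025) derived local error bounds for logit SUE. On bushes, our error bound is global and has an absolute constant.

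The closest result to ours is deterministic. Englert, Franke and Olbrich (2010) proved that, with one commodity, an increase in demand changes no link flow by more than that increase. They also showed that no such bound holds with several commodities. We know of no earlier counterpart for logit SUE.

Recent algorithms include accelerated dual gradient methods (Oyama et al., 2022) and Newton methods with GMRES (Bagchi and Boyles, 2026; Li et al., 2026). Livne (2026) applies undirected Laplacian solvers to traffic equilibrium and reports nearly linear empirical scaling. For separable convex costs, Chen et al. (2022) give an almost linear time algorithm, but Akamatsu's entropy is not a separable convex function of link flows. We follow Daitch and Spielman (2008) in pairing an interior point method with a fast linear solver, here that of Cohen et al. (2018). The new ingredient is the reduction that makes this solver applicable. We know of no earlier bound on general bushes that is both subquadratic in the network size and polylogarithmic in the data and the accuracy.

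## 3 Background

The network has $N$ links, and $l=(u,v)$ denotes a link from $u$ to $v$. Each origin-destination (OD) pair $r$ has demand $d_r>0$ and a finite set of acyclic paths, and $d=\sum_r d_r$. The link-path incidence matrix is $\mathbf D$. Each link cost $\tau_l$ is non-negative, non-decreasing and twice continuously differentiable on $[0,\infty)$, and $\mathcal T(\mathbf a)=(\tau_l(a_l))_l$.

Given link costs $\mathbf t$, travelers choose path $i$ with probability $p_i$ proportional to $\exp(-\theta(\mathbf D^T\mathbf t)_i)$ within their OD pair, where $\theta>0$. Let $\mathcal B(\mathbf t)$ be the resulting link flows. For a feasible path flow $\mathbf h$ with link flows $\mathbf a=\mathbf D\mathbf h$, the logit mapping $\mathcal L(\mathbf h)$ gives the path flows chosen at $\mathbf t=\mathcal T(\mathbf a)$. Its unique fixed point is the SUE $\hat{\mathbf h}$, with link flows $\hat{\mathbf a}$ (Fisk, 1980). Table 1 lists the remaining notation.

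**Table 1.** Notation.

| Symbol | Description |
|---|---|
| $\mathbf b=\mathcal B(\mathbf t)$ | Target link flows |
| $\mathcal F(\mathbf h)=\mathcal L(\mathbf h)-\mathbf h$ | Path residual |
| $\mathbf f=\mathbf D\mathcal F(\mathbf h)=\mathbf b-\mathbf a$ | Link residual |
| $\mathbf S$ | Block-diagonal matrix with OD blocks $\theta d_r(\operatorname{diag}(\mathbf p)-\mathbf p\mathbf p^T)$ |
| $\mathbf T$ | Diagonal matrix of cost slopes $\tau_l'(a_l)$ |
| $\boldsymbol\Sigma=\mathbf D\mathbf S\mathbf D^T$ | Negative of the Jacobian of $\mathcal B$ |
| $\mathcal K=-\mathbf S\mathbf D^T\mathbf T\mathbf D$ | Reduced Jacobian of the logit mapping |

The Newton step of Bagchi and Boyles is $\boldsymbol\delta=(\mathbf I-\mathcal K)^{-1}\mathcal F(\mathbf h)$. Since $\boldsymbol\Sigma$ and $\mathbf T$ are positive semi-definite, $\mathbf I+\boldsymbol\Sigma\mathbf T$ is invertible. The identity $(\mathbf I+\boldsymbol\Sigma\mathbf T)\mathbf D=\mathbf D(\mathbf I-\mathcal K)$ gives

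$$\mathbf D(\mathbf I-\mathcal K)^{-1}=\mathbf A\mathbf D,\qquad \mathbf A:=(\mathbf I+\boldsymbol\Sigma\mathbf T)^{-1}.$$

We call $\mathbf A$ the *amplification matrix*. Let $\pi^r_m$ be the probability that a traveler of OD pair $r$ uses link $m$. By Jensen's inequality,

$$\Sigma_{mm}=\theta\sum_r d_r\pi^r_m(1-\pi^r_m)\le\theta b_m(1-b_m/d).\tag{1}$$

**Definition 1.** An instance is a *bush* if the network is acyclic, all OD pairs have the same origin $o$, each OD pair may use all of its paths, and every node and link lies on such a path.

Reversing the links covers a common destination. Fixed flows from other origins can be absorbed into the functions $\tau_l$.

For a link vector $\mathbf z$ on a bush, $\bar z_v$ denotes its sum over links entering $v\ne o$, and $\bar z_o$ its sum over links leaving $o$. We call $\mathbf z$ a *circulation* if its inflow equals its outflow at every node. The difference of two feasible link flows is a circulation.

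## 4 A maximum principle for the logit mapping

Throughout this section the instance is a bush, $\mathbf t$ is arbitrary, and $\mathbf T$ is any non-negative diagonal matrix. Section 4.1 rewrites the linearized equilibrium in terms of node labels, and Section 4.2 bounds them. Appendix A follows the construction on the Braess network.

### 4.1 Two labels per node

We first describe the response of the loading to a change $\mathbf y$ in link costs.

**Lemma 1.** *We have $\mathbf z=-\boldsymbol\Sigma\mathbf y$ if and only if $\mathbf z$ is a circulation and there are numbers $\alpha_v$ with*

$$y_l+\frac1\theta\left(\frac{z_l}{b_l}-\frac{\bar z_v}{\bar b_v}\right)=\alpha_v-\alpha_u\qquad\text{for all }l=(u,v).\tag{2}$$

*In that case $\alpha_v-\alpha_o=\mathbf y^T\boldsymbol\pi^r$ when $v$ is the destination of OD pair $r$.*

*Proof.* Let $Z_v$ be the sum of $\exp(-\theta\cdot\text{cost})$ over paths from $o$ to $v$. Any path into $v$ can be joined to any path out of $v$, so

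$$b_l/\bar b_v=Z_u\exp(-\theta t_l)/Z_v.\tag{3}$$

Differentiate the logarithm of (3) in the direction $\mathbf y$. The derivative of $\mathbf b$ is the circulation $-\boldsymbol\Sigma\mathbf y$. We obtain (2) with $\alpha_v$ the derivative of $-\theta^{-1}\log Z_v$, which is the mean cost change over paths to $v$.

For the converse, it suffices to show that when $\mathbf y=\mathbf 0$, the $\alpha_v$ are equal and $\mathbf z=\mathbf 0$. Multiplying (2) by $b_l$ and summing over links entering $v\neq o$ gives $\bar b_v\alpha_v=\sum_{l=(u,v)}b_l\alpha_u$. Induction in topological order shows that all $\alpha_v$ are equal. Then $z_l=b_l\bar z_v/\bar b_v$, and conservation gives $\mathbf z=\mathbf 0$ by induction in reverse order. ∎

Equation (2) is Ohm's law with resistance $1/(\theta b_l)$ on each link and resistance $-1/(\theta\bar b_v)$ at each node. The next lemma removes the negative sign. For a toll vector $\mathbf e$, define the *response* $\mathbf x=-\mathbf A\boldsymbol\Sigma\mathbf e$. It is the unique solution of $\mathbf x=-\boldsymbol\Sigma(\mathbf e+\mathbf T\mathbf x)$. Also define

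$$g_l=\frac{b_l}{1+\theta b_lT_{ll}}\in(0,b_l].$$

A weighted directed graph is *Eulerian* if the incoming and outgoing weights agree at every vertex.

**Lemma 2.** *The response to $\mathbf e$ is*

$$x_l=\theta g_l(\beta_v-\alpha_u-e_l),\qquad l=(u,v),\tag{4}$$

*where the labels $\alpha_v,\beta_v$ solve, for every node $v$,*

$$\bar b_v\alpha_v=\sum_{l=(u,v)}g_l(\alpha_u+e_l)+\Big(\bar b_v-\sum_{l=(u,v)}g_l\Big)\beta_v,\tag{5}$$

$$\bar b_v\beta_v=\sum_{l=(v,v')}g_l(\beta_{v'}-e_l)+\Big(\bar b_v-\sum_{l=(v,v')}g_l\Big)\alpha_v.\tag{6}$$

*The matrix of this system is the Laplacian of a strongly connected Eulerian graph with $O(N)$ arcs. The labels are unique up to a common constant.*

*Proof.* Apply Lemma 1 with $\mathbf y=\mathbf e+\mathbf T\mathbf x$ and $\mathbf z=\mathbf x$, and set $\beta_v=\alpha_v+\bar x_v/(\theta\bar b_v)$. Then (2) becomes (4). The inflow and the outflow of $\mathbf x$ at $v$ both equal $\theta\bar b_v(\beta_v-\alpha_v)$. Substituting (4) into these two statements gives (5) and (6).

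Form a graph whose vertices are the labels. Each link $l=(u,v)$ gives arcs $\alpha_v\to\alpha_u$ and $\beta_u\to\beta_v$ of weight $g_l$. Each node gives arcs $\alpha_v\to\beta_v$ and $\beta_v\to\alpha_v$, weighted by the last coefficients in (5) and (6). These coefficients are non-negative because $g_l\le b_l$.

Both $\alpha_v$ and $\beta_v$ have incoming and outgoing weight $\bar b_v$. The link arcs and the arc $\alpha_o\to\beta_o$, of weight $d$, connect the graph, and a connected Eulerian graph is strongly connected. When $\mathbf e=\mathbf 0$, every label is an average of its out-neighbors, so all labels equal the largest one. ∎

The graph describes a walker who moves upstream on the $\alpha$ labels and downstream on the $\beta$ labels. Congestion on link $l$ turns the walker around with probability $1-g_l/b_l$. The doubling of states resembles the lifted Markov chains of Diaconis, Holmes and Neal (2000).

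### 4.2 Bounds on the amplification matrix

We now locate the extreme labels for a toll on one link.

**Lemma 3.** *Let $\mathbf e$ be a unit toll on link $m=(j,k)$. Then $0\le-x_m\le\theta g_m$, and all labels lie in an interval of length at most $\gamma_m:=2-b_m/d$.*

*Proof.* Let $\mathbf y=\mathbf e+\mathbf T\mathbf x$. Since $\mathbf x=-\boldsymbol\Sigma\mathbf y$,

$$-x_m=\mathbf y^T\boldsymbol\Sigma\mathbf y+\mathbf x^T\mathbf T\mathbf x\ge0,\qquad x_m^2\le\Sigma_{mm}\,\mathbf y^T\boldsymbol\Sigma\mathbf y,$$

where the last inequality is Cauchy–Schwarz. Hence $-x_m\le\Sigma_{mm}$. By (1), also $-x_m\ge x_m^2/(\theta b_m)+T_{mm}x_m^2=x_m^2/(\theta g_m)$, which proves the first claim.

By (5) and (6), every label other than $\alpha_k$ is at most the weighted average of its out-neighbors. If $\alpha_k$ were not maximal, no arc of positive weight would leave the set of maximal labels, contradicting strong connectivity. So $\alpha_k$ is the largest label. Likewise, $\beta_j$ is the smallest.

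In (6) for node $j$, bound every label except the one reached through $m$ below by $\beta_j$. This gives $g_m\beta_j\ge g_m(\beta_k-1)$, so

$$\beta_k-\beta_j\le1.$$

Next, write (5) for node $k$ as

$$\bar b_k\alpha_k=\sum_{l=(u,k)}\big[g_l(\alpha_u+e_l)+(b_l-g_l)\beta_k\big].$$

Each bracket with $l\ne m$ is at most $b_l\alpha_k$. By (4), the bracket for $m$ equals $b_m\beta_k-x_m/\theta$. Therefore

$$\alpha_k-\beta_k\le\frac{-x_m}{\theta b_m}\le\frac{\Sigma_{mm}}{\theta b_m}\le1-\frac{b_m}{d}.$$

Adding the two bounds gives $\alpha_k-\beta_j\le\gamma_m$. ∎

These lemmas lead to the main result.

**Theorem 1.** *On a bush, the amplification matrix has the following properties for every link $m$.*

1. *For every link $l$, $|(\mathbf A\boldsymbol\Sigma)_{lm}|\le\gamma_m\theta g_l$.*
2. *$0\le A_{mm}\le1$, and $|A_{ml}|\le\gamma_m(1-g_l/b_l)<2$ for $l\ne m$.*
3. *For every OD pair $r$, $|(\mathbf A\boldsymbol\pi^r)_m|\le\gamma_m<2$.*

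*Proof.* Take the unit toll on $m$, so that $x_l=-(\mathbf A\boldsymbol\Sigma)_{lm}$. For $l\ne m$, property 1 follows from (4) and Lemma 3. For $l=m$, it follows from $|x_m|\le\theta g_m$ and $\gamma_m\geq 1$.

The vector $\mathbf y=\mathbf e+\mathbf T\mathbf x$ satisfies $(\mathbf I+\mathbf T\boldsymbol\Sigma)\mathbf y=\mathbf e$, so it is row $m$ of $\mathbf A$. Since $\theta g_lT_{ll}=1-g_l/b_l$, the same bounds on $\mathbf x$ give property 2. By Lemma 1, $\mathbf y^T\boldsymbol\pi^r$ is a difference of two labels, which gives property 3. ∎

## 5 Sensitivity and error bounds for logit-based SUE

Theorem 1 is uniform in $\mathbf t$ and $\mathbf T$, so it can be integrated to cover disturbances of any size. We do this in Theorem 2 and prove sharpness in Theorem 3.

**Theorem 2 (Global bounds).** *The following statements hold on a bush.*

1. *If the demands change to $d_r'>0$, the new equilibrium satisfies $\|\hat{\mathbf a}'-\hat{\mathbf a}\|_\infty\le2\sum_r|d_r'-d_r|$.*
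2. *If tolls $\mathbf e$ are added, then on every link*
$$|\tau_l(\hat a_l')-\tau_l(\hat a_l)|+\theta^{-1}|\log(\hat a_l'/\hat a_l)|\le2\|\mathbf e\|_1.$$
3. *Every feasible path flow $\mathbf h$ satisfies*
$$|a_m-\hat a_m|\le|f_m|+2\sum_{l\ne m,\ \tau_l\text{ not constant}}|f_l|\tag{7}$$
*on every link $m$, and $\|\mathbf h-\hat{\mathbf h}\|_1\le\|\mathcal F(\mathbf h)\|_1+4N\|\mathbf f\|_1$.*

*Proof.* Extend each $\tau_l$ to negative flows by its tangent at zero. For a background flow $\mathbf w\in\mathbb R^N$, consider

$$\mathbf a=\mathbf w+\mathcal B(\mathcal T(\mathbf a)+\mathbf e).\tag{8}$$

This says that $\mathbf a-\mathbf w$ is the SUE for the costs $\tau_l(\cdot+w_l)+e_l$, so (8) has exactly one solution. By the implicit function theorem, the solution is continuously differentiable. Its derivatives with respect to $d_r$, $\mathbf e$ and $\mathbf w$ are $\mathbf A\boldsymbol\pi^r$, $-\mathbf A\boldsymbol\Sigma$ and $\mathbf A$.

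Integrating property 3 of Theorem 1 along a segment of demands proves statement 1. When $\mathbf w=\mathbf 0$ we have $\mathbf a=\mathbf b$, so the derivative of $\tau_l(a_l)+\theta^{-1}\log a_l$ in $a_l$ is $1/(\theta g_l)$. Integrating property 1 bounds the change in this sum by $2\|\mathbf e\|_1$. Both of its terms are non-decreasing in $a_l$, which proves statement 2.

The link flows of $\mathbf h$ solve (8) with $\mathbf w=-\mathbf f$ and $\mathbf e=\mathbf 0$. Integrating property 2 from $\mathbf w=-\mathbf f$ to $\mathbf w=\mathbf 0$ gives (7), since $g_l=b_l$ on links of constant cost.

Along this segment, the path flows of the loading move from $\mathcal L(\mathbf h)$ to $\hat{\mathbf h}$. Their link flows have velocity $\mathbf z=(\mathbf A-\mathbf I)\mathbf f$, and $\|\mathbf z\|_1\le2N\|\mathbf f\|_1$. By (3), path $i$ carries $d_r\prod_{l=(u,v)\in i}b_l/\bar b_v$. The velocity of the path flows therefore has $\ell_1$ norm at most

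$$\sum_{l=(u,v)}b_l\left|\frac{z_l}{b_l}-\frac{\bar z_v}{\bar b_v}\right|\le2\|\mathbf z\|_1.$$

Thus $\|\mathcal L(\mathbf h)-\hat{\mathbf h}\|_1\le4N\|\mathbf f\|_1$, and the triangle inequality completes the proof. ∎

Inequality (7) is a stopping rule measured in vehicles. If the current and target link flows differ by five vehicles in total, every link is within ten vehicles of equilibrium.

**Theorem 3 (Sharpness).** *For every $\theta>0$, the constant 2 in statements 1 and 2 of Theorem 2 and in (7) cannot be lowered. This holds with one OD pair, affine costs and at most nine links.*

*Proof.* Fix $\varepsilon\in(0,1)$. The network is the union of the six paths in Table 2, and it has no other paths from $\mathtt O$ to $\mathtt D$.

**Table 2.** Paths and equilibrium flows in the extremal network.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Nodes | $\mathtt{OD}$ | $\mathtt{OPQD}$ | $\mathtt{OPXYQD}$ | $\mathtt{OXYQD}$ | $\mathtt{OPXYD}$ | $\mathtt{OXYD}$ |
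| $\hat h_i$ | $1$ | $1$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon^3$ |

Let $\sigma=1+\varepsilon+\varepsilon^2$, $c=\theta^{-1}\log(1/\varepsilon)$ and $\lambda>0$. Set

$$\tau_{\mathtt{OP}}(a)=\tau_{\mathtt{QD}}(a)=\lambda a,\qquad \tau_{\mathtt{OD}}(a)=\lambda(a+2\sigma-1),$$

$$\tau_{\mathtt{OX}}=\tau_{\mathtt{YD}}=\lambda\sigma+c,\qquad\tau_{\mathtt{XY}}=c,$$

and let the other three links cost zero. At the listed flows, the path costs exceed $2\lambda\sigma$ by $0,0,c,2c,2c,3c$. These flows are therefore the SUE for every $\lambda$.

Let $\mathbf y$ be row $m=\mathtt{XY}$ of $\mathbf A$, and let $R=\{\mathtt{OD},\mathtt{OP},\mathtt{QD}\}$. Then $y_m=1$, $\mathbf y_R=-(\lambda^{-1}\mathbf I+\boldsymbol\Sigma_{RR})^{-1}\boldsymbol\Sigma_{Rm}$, and the other entries vanish. No non-zero toll vector on $R$ charges all six paths equally, so $\boldsymbol\Sigma_{RR}$ is invertible. As $\lambda\to\infty$, $\mathbf y$ thus tends to a limit with $(\boldsymbol\Sigma\mathbf y)_R=\mathbf 0$.

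At this limit, let $\rho_i=(\mathbf D^T\mathbf y)_i-\mathbf y^T\boldsymbol\pi$. The numbers $\hat h_i\rho_i$ sum to zero over all paths, and over the paths through each link of $R$. Hence

$$\rho_0=0,\qquad\rho_3=\rho_4=-\varepsilon\rho_5,\qquad\rho_1+\varepsilon\rho_2=\varepsilon^3\rho_5.$$

The incidence relations give $\rho_2-\rho_1=1$ and $\rho_2+\rho_5=\rho_3+\rho_4$. Solving for $\rho_5=1-\mathbf y^T\boldsymbol\pi$ yields

$$y_{\mathtt{OD}}=\mathbf y^T\boldsymbol\pi=1+\frac1{(1+\varepsilon)(1+2\varepsilon)+\varepsilon^3},\tag{9}$$

which tends to 2 as $\varepsilon\to0$.

The entry $y_{\mathtt{OD}}$ is the derivative of the travel time on $\mathtt{OD}$ with respect to a toll on $\mathtt{XY}$. This settles statement 2. Deleting link $\mathtt{OD}$ and its unit of demand leaves the calculation of $\mathbf y^T\boldsymbol\pi=\partial\hat a_m/\partial d$ unchanged. This settles statement 1 with eight links.

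For (7), let $\mathbf z$ be the unit circulation around the undirected cycle $\mathtt{ODYQPXO}$. It vanishes on $m$ and on all of $R$ except $\mathtt{OD}$. For small $s$, the feasible link flow $\hat{\mathbf a}-s\mathbf A\mathbf z$ has residual $s\mathbf z+o(s)$, while its error on $m$ is $|s\,y_{\mathtt{OD}}|$. ∎

In the eight-link network, the steep links $\mathtt{OP}$ and $\mathtt{QD}$ accept almost no additional flow. One more traveler is absorbed by adding nearly one vehicle to each of paths 3 and 4 and removing nearly one from path 1. Both added vehicles cross $\mathtt{XY}$.

## 6 Newton methods for logit-based SUE on a bush

In this section we also assume that, for a fixed $q\ge0$,

$$|a\,\tau_l''(a)|\le q\,\tau_l'(a)\qquad\text{for all }l\text{ and }a>0.\tag{10}$$

Polynomials of degree at most $q+1$ with non-negative coefficients satisfy (10). The standard BPR function has $q=3$, with or without background flow. Section 6.1 treats the Newton iteration of Bagchi and Boyles, and Section 6.2 gives a globally convergent method.

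### 6.1 A certificate for quadratic convergence

Let $H$ be the largest number of links on a path. Define the relative residual $\omega(\mathbf h)=\max_l|f_l|/b_l$ and the constant $C=128N^2H(H+2q)$.

**Theorem 4.** *Suppose that $\mathbf h^0$ is feasible on a bush and $\omega(\mathbf h^0)\le1/(2C)$. Then all Newton iterates $\mathbf h^{k+1}=\mathbf h^k+\boldsymbol\delta^k$ are feasible, they satisfy $\omega(\mathbf h^{k+1})\le C\omega(\mathbf h^k)^2$, and they converge to $\hat{\mathbf h}$.*

*Proof.* Consider one step from $\mathbf h$ to $\mathbf h^+$ with $\omega\le1/(2C)$. Put $\eta=4N\omega$, so that $\eta\le1/(64H(H+2q))$.

The residual $\mathbf f$ is a circulation. Lemma 1 with all $\alpha_v=0$ gives $\mathbf f=-\boldsymbol\Sigma\mathbf e$ for $e_l=-\theta^{-1}(f_l/b_l-\bar f_v/\bar b_v)$, and $\|\mathbf e\|_1\le2N\omega/\theta$. The link step is $\mathbf x=\mathbf A\mathbf f=-\mathbf A\boldsymbol\Sigma\mathbf e$, so Theorem 1 gives $|x_l|\le\eta g_l$. In particular,

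$$|x_l|\le\eta a_l/(1-\omega),\qquad\theta T_{ll}|x_l|\le\eta.$$

Any $a'$ between $a_l$ and $a_l+x_l$ has $|\log(a'/a_l)|\le2\eta$. By (10), $|\tau_l'(a')-T_{ll}|\le(\exp(2q\eta)-1)T_{ll}\le4q\eta T_{ll}$. The cost of path $i$ thus changes by $(\mathbf D^T\mathbf T\mathbf x)_i+\xi_i/\theta$, where $|\xi_i|\le4qH\eta^2$.

The Newton equation gives $\mathbf h^+=\mathcal L(\mathbf h)-\mathbf S\mathbf D^T\mathbf T\mathbf x$. Let $\psi_i$ be $-\theta(\mathbf D^T\mathbf T\mathbf x)_i$ minus its $\mathbf p$-average over the OD pair, so that $|\psi_i|\le2H\eta\le1/32$. Then

$$h_i^+=\mathcal L(\mathbf h)_i(1+\psi_i),\qquad\mathcal L(\mathbf h^+)_i=\mathcal L(\mathbf h)_i\,\frac{\exp(\psi_i-\xi_i)}{\sum_{i'}p_{i'}\exp(\psi_{i'}-\xi_{i'})}.$$

The first formula shows that $\mathbf h^+$ is positive and meets the demands. Both $\psi_i-\log(1+\psi_i)$ and $\log\sum_{i'}p_{i'}\exp(\psi_{i'})$ lie in $[0,4H^2\eta^2]$. Therefore

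$$\big|\log\big(h_i^+/\mathcal L(\mathbf h^+)_i\big)\big|\le4H^2\eta^2+8qH\eta^2=C\omega^2/2.$$

It follows that $|\mathcal F(\mathbf h^+)_i|\le C\omega^2\mathcal L(\mathbf h^+)_i$. Summing over the paths through each link gives $\omega(\mathbf h^+)\le C\omega^2\le\omega/2$. The argument can thus be repeated, the residuals tend to zero, and Theorem 2 gives convergence. ∎

The threshold is conservative in $N$ and $H$. Its value is that it stays fixed as the demand or $\theta$ grows.

### 6.2 A subquadratic algorithm

Let $d_{\min}=\min_rd_r$ and $\Lambda=(d/d_{\min})(1+\theta\max_l\tau_l(d))$. We count exact arithmetic operations, logarithms, and evaluations of $\tau_l$ and $\tau_l'$ at unit cost.

Choose units so that $d=\theta=1$. By Akamatsu (1997), $\hat{\mathbf a}$ minimizes

$$\Phi(\mathbf a)=\sum_{l=(u,v)}\left[\int_0^{a_l}\tau_l(a)\,da+a_l\log\frac{a_l}{\bar a_v}\right]$$

over feasible link flows. Algorithm 1 follows the minimizers of

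$$G_{\mu,s}(\mathbf a)=\mu\Phi(\mathbf a)-\sum_l\log a_l+s\,\mathbf c^T\mathbf a$$

over the same set. It uses the constants $\kappa=\max(q,3)$ and $\chi=1/(40\kappa\sqrt N)$.

**Algorithm 1.** Path following with two labels per node.

1. For each link, send $d_{\min}/N$ along one path through it, and route the remaining demand to obtain $\mathbf a^0$. Set $\mu=1/\Lambda$, $s=1$ and $\mathbf c=-\nabla G_{\mu,0}(\mathbf a^0)$.
2. While $s>0$: set $s\gets0$ if $s\|\mathbf c\|_2\le\chi$, and $s\gets(1-\chi)s$ otherwise. Then take one Newton step for $G_{\mu,s}$, computed from (4)–(6).
3. While $\mu<9N/\epsilon^2$: set $\mu\gets(1+\chi)\mu$ and take one such Newton step.
4. Return the current link flows.

Step 1 takes $O(N)$ operations, by accumulating flows on a tree out of the origin and a forest into the destinations. The analysis uses two published results.

- **Self-concordance** (Nesterov and Nemirovskii, 1994, Chapter 2). Let $\Psi$ be strictly convex on a bounded open convex set, tend to infinity at its boundary, and satisfy $|\Psi'''|\le2(\Psi'')^{3/2}$ along every line. Measure lengths in the Hessian norm at the current point, and call the length of the Newton step the *decrement*. If the decrement is at most $1/9$, the minimizer is within distance $1/8$. A step of length $\ell<1$ at distance $\sigma$ from the Newton step leads to a decrement of at most $\sigma/(1-\ell)+\ell^2/(1-\ell)^2$.
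- **Eulerian systems** (Cohen et al., 2018, Corollary 1.2). Let $\mathbf L$ be an Eulerian Laplacian with $O(N)$ non-zero entries. With high probability, a consistent system in $\mathbf L$ can be solved to relative error $\epsilon'$, in the seminorm of $(\mathbf L+\mathbf L^T)/2$, in $O(N\log^{O(1)}N\log(1/\epsilon'))$ operations.

**Theorem 5.** *On a bush satisfying (10), and for $\epsilon\in(0,1/2)$, Algorithm 1 returns feasible link flows with $\|\mathbf a-\hat{\mathbf a}\|_\infty\le\epsilon d$. It can be implemented in an expected $O\big(N^{3/2}\log^{O(1)}(N\Lambda/\epsilon)\big)$ operations.*

*Proof.* Call a quantity *polynomial* if it is at most $(N\Lambda/\epsilon)^{O(1)}$. We have $|a_l\,\partial\Phi/\partial a_l|\le\Lambda$ and $|\Phi|\le N\Lambda$. In particular, $\|\mathbf c\|_1$ is polynomial.

*Number of steps.* Along a direction $\mathbf z$, put $\rho=z_l/a_l$ and $\bar\rho=\bar z_v/\bar a_v$. The entropy term of link $l$ has second derivative $a_l(\rho-\bar\rho)^2$ and third derivative $-a_l(\rho-\bar\rho)^2(\rho+2\bar\rho)$. Together with (10), this gives

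$$|G'''|\le\kappa\max_l|z_l/a_l|\;G''\le\kappa\,(G'')^{3/2}.$$

So the first cited result applies to $\Psi=\kappa^2G/4$. Moreover, adding a vector $\mathbf k$ to $\nabla G$ changes the decrement by at most $(\kappa/2)\|(a_lk_l)_l\|_2$.

Each parameter update replaces $\nabla G$ by one of

$$(1-\chi)\nabla G+\chi\nabla G_{1/\Lambda,0},\qquad\nabla G-s\mathbf c,\qquad(1+\chi)\nabla G+\chi(1/a_l)_l.$$

In each case, a decrement of at most $1/20$ becomes at most $(1+\chi)/20+\chi\kappa\sqrt N<1/9$. A step within distance $1/100$ of the Newton step restores the bound $1/20$. The initial decrement is zero, so these bounds hold throughout. There are $O(\sqrt N\log(N\Lambda/\epsilon))$ steps.

*Cost of a step.* By (3), a positive feasible flow $\mathbf a$ is the loading for the costs $t_l=-\log(a_l/\bar a_v)$. The Newton step is the circulation $\mathbf z$ for which some node multipliers satisfy

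$$\frac1\mu\frac{\partial G}{\partial a_l}+\Big(\tau_l'(a_l)+\frac1{\mu a_l^2}\Big)z_l+\frac{z_l}{a_l}-\frac{\bar z_v}{\bar a_v}=\alpha_v-\alpha_u.$$

By Lemma 1, it is the response to the tolls $\mathbf e=\nabla G/\mu$, with $\mathbf b=\mathbf a$ and $T_{ll}=\tau_l'(a_l)+1/(\mu a_l^2)$. Lemma 2 reduces it to one Eulerian system.

At the minimizer $\mathbf a^*$ of $G_{\mu,s}$, the derivative toward $\mathbf a^0$ vanishes. Convexity of $\Phi$ then gives

$$\sum_la_l^0/a_l^*\le N+2\mu N\Lambda+\|\mathbf c\|_1.$$

Each iterate is within a factor of two of $\mathbf a^*$ on every link, so $1/a_l$ is polynomial. Integrating (10) gives $a_l\tau_l'(a_l)\le(q+1)\tau_l(1)$. Hence $1/g_l$, $\|\mathbf e\|_1$ and the Hessian of $\Psi$ are polynomial.

The matrix $(\mathbf L+\mathbf L^T)/2$ is the Laplacian of an undirected graph with weighted degrees at most one. This graph has a connected spanning subgraph with weights at least $\min_lg_l/2$. Its non-zero eigenvalues therefore lie between an inverse polynomial and 2. An inverse polynomial $\epsilon'$ thus gives the labels, up to a constant, and the step (4) to any prescribed inverse polynomial accuracy. The residual of the linear system certifies this accuracy, and a failed call is repeated.

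Finally, we restore exact conservation by correcting the step on a spanning tree. This multiplies the largest error by at most $N$. Distance $1/100$ from the Newton step is therefore attained in an expected $O(N\log^{O(1)}(N\Lambda/\epsilon))$ operations.

*Accuracy.* For any circulation $\mathbf z$, Lemma 1 gives $\mathbf z=-\boldsymbol\Sigma\mathbf y$ with $y_l=\bar\rho-\rho$. By Cauchy–Schwarz and (1),

$$\Phi''\ge\sum_la_l(\rho-\bar\rho)^2=-\mathbf y^T\mathbf z=\mathbf y^T\boldsymbol\Sigma\mathbf y\ge\|\mathbf z\|_\infty^2.$$

At termination, optimality of $\mathbf a^*$ for $G_{\mu,0}$ gives $\Phi(\mathbf a^*)-\Phi(\hat{\mathbf a})\le N/\mu$. Hence $\|\mathbf a^*-\hat{\mathbf a}\|_\infty\le\sqrt{2N/\mu}<\epsilon/2$. The bound on the decrement gives $\|\mathbf a-\mathbf a^*\|_\infty\le1/(8\sqrt\mu)<\epsilon/2$. ∎

## 7 Amplification with other path sets

We return to arbitrary OD pairs and path sets, which is the setting of Bagchi and Boyles (2026). Proposition 1 shows that amplification remains bounded independently of the numerical data. Its proof adapts the determinant argument of Ben-Tal and Teboulle (1990) for weighted least squares. Proposition 2 shows that no polynomial bound is possible.

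Let $\mathbf V$ have one column for each pair of paths in the same OD pair, equal to the difference of their incidence vectors. Let $\Delta\ge1$ bound the absolute values of all minors of $\mathbf V$.

**Proposition 1.** *For any path set, $0\le A_{mm}\le1$ and $|A_{ml}|\le\Delta$. Consequently, (7) holds with $\Delta$ in place of 2.*

*Proof.* We have $\boldsymbol\Sigma=\mathbf V\mathbf W\mathbf V^T$, where $\mathbf W$ is diagonal with entries $\theta d_rp_ip_{i'}$. Obtain $\mathbf V'$ from $\mathbf V$ by adding $s$ times row $m$ to row $l$. Evaluate $\det(\mathbf I+\mathbf V'\mathbf W\mathbf V^T\mathbf T)$ by the rank-one update formula and by Cauchy–Binet:

$$\det(\mathbf I+\boldsymbol\Sigma\mathbf T)\,\big(1+s(\mathbf I-\mathbf A)_{ml}\big)=\sum_{|I|=|J|}\det\mathbf T_{II}\det\mathbf W_{JJ}\det\mathbf V'_{IJ}\det\mathbf V_{IJ}.$$

The coefficient of $s$ in $\det\mathbf V'_{IJ}$ is zero or, up to sign, a minor of $\mathbf V$. Since minors are integers, $|\det\mathbf V_{IJ}|\le(\det\mathbf V_{IJ})^2$. Comparing the coefficient of $s$ with the constant term gives $|(\mathbf I-\mathbf A)_{ml}|\le\Delta$. For $l=m$, each coefficient is $0$ or $\det\mathbf V_{IJ}$, so $1-A_{mm}\in[0,1]$. The integration that proves (7) is unchanged. ∎

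**Proposition 2.** *For each $n\ge3$, there is a series-parallel network with $2n+4$ links, affine costs, and one OD pair with $n+2$ listed paths, on which some feasible flow has $\|\mathbf a-\hat{\mathbf a}\|_\infty>\tfrac14(1.46)^{n-2}\|\mathbf f\|_1$.*

*Proof.* Join stages $0,\dots,n+1$ in series, each with an upper and a lower link. Path $0$ uses no upper link. Path $j\in\{1,\dots,n\}$ uses the upper links of stages $j$, $j+1$ and $j+3$, where these exist. Path $*$ uses those of stages $0$ and $1$. Put flow $\varepsilon\in(0,1)$ on path $*$ and unit flow on the others.

In stages $1,\dots,n$, let the upper link cost $\lambda a$, and give the lower link the constant cost that matches it at these flows. Let the upper link of stage $0$ cost $\theta^{-1}\log(1/\varepsilon)$, and let the remaining links cost zero. The stated flows are then the SUE.

Let $\mathbf x$ be the column of $\mathbf A$ for the upper link of stage 1. It equals the unit vector of that link plus $\mathbf D\boldsymbol\delta$, where $\boldsymbol\delta=-\mathbf S\mathbf D^T\mathbf T\mathbf x$. First let $\varepsilon\to0$, so that $\delta_*\to0$. The block of $\boldsymbol\Sigma$ on the $n$ congested links remains positive definite, because path $0$ avoids these links and their incidence with paths $1,\dots,n$ is unit triangular.

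Now let $\lambda\to\infty$. Then $\mathbf x$ tends to zero on the congested links, so in the limit

$$\delta_1=-1,\qquad\delta_j+\delta_{j-1}+\delta_{j-3}=0\quad(2\le j\le n),$$

where terms with index below 1 are omitted. Hence $\delta_j=(-1)^j\nu_j$, with $\nu_1=\nu_2=\nu_3=1$ and $\nu_j=\nu_{j-1}+\nu_{j-3}$. On the upper link $m$ of stage $n+1$, we obtain $|x_m|\to|\delta_n+\delta_{n-2}|=\nu_{n+1}>1.46^{n-2}$.

Fix $\varepsilon$ and $\lambda$ with $|x_m|>1.46^{n-2}$, and let $\boldsymbol\phi$ move one vehicle from path $0$ to path $*$. For small $s>0$, the flow $\hat{\mathbf h}-s(\mathbf I-\mathcal K)^{-1}\boldsymbol\phi$ is feasible and has $\|\mathbf f\|_1=4s+o(s)$. The columns of $\mathbf A$ for links of constant cost are unit vectors, so its error on $m$ is $s|x_m|$. ∎

With all paths allowed, the same network is a bush and (7) holds. The exponential amplification is caused entirely by the choice of path set.

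## 8 Conclusion

We determined how far logit SUE can amplify a disturbance on a bush. The sharp factor is two, and it comes from a maximum principle that appears once each node carries two labels. The same structure gives a global stopping rule, a certificate for Newton steps and a subquadratic algorithm. With enumerated path sets, the eigenvalues of $\mathcal K$ are still non-positive, yet a small residual can conceal an exponentially larger error.

Several questions remain open. First, we have not determined the best dependence on $N$ and $H$ in Theorem 4, or whether the exponent in Theorem 5 can be lowered to one. Second, cyclic path sets would require a replacement for (1), since a traveler may then use a link more than once. Finally, system (5)–(6) is a natural block preconditioner for problems with many origins, and its performance on regional networks remains to be tested.

## References

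Akamatsu, T. (1997). Decomposition of path choice entropy in general transport networks. *Transportation Science* 31, 349–362.

Bagchi, D. and Boyles, S. D. (2025). Error bounds for stochastic user equilibrium traffic assignment.

Bagchi, D. and Boyles, S. D. (2026). Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms. arXiv:2605.21843.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications* 139, 165–170.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS 2022*.

Cohen, M. B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A. B. and Sidford, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS 2018*. arXiv:1811.10722.

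Daitch, S. I. and Spielman, D. A. (2008). Faster approximate lossy generalized flow via interior point algorithms. *STOC 2008*.

Diaconis, P., Holmes, S. and Neal, R. M. (2000). Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* 10, 726–752.

Dial, R. B. (1971). A probabilistic multipath traffic assignment model which obviates path enumeration. *Transportation Research* 5, 83–111.

Englert, M., Franke, T. and Olbrich, L. (2010). Sensitivity of Wardrop equilibria. *Theory of Computing Systems* 47, 3–14.

Fisk, C. (1980). Some developments in equilibrium traffic assignment. *Transportation Research Part B* 14, 243–255.

Fosgerau, M. and Sørensen, J. R.-V. (2026). Convex duality in perturbed utility route choice. arXiv:2604.20220.

Li, Y., Chen, S. and Jin, Y. (2026). DiLLSUE: a differentiable GPU solver for link-based logit stochastic user equilibrium. arXiv:2607.17344.

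Livne, O. E. (2026). A near-linear-time solver for bilevel congestion network design via directed nonlinear Laplacian flow. arXiv:2612.08015.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Oyama, Y., Hara, Y. and Akamatsu, T. (2022). Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B* 155. arXiv:2009.02033.

Patriksson, M. (2004). Sensitivity analysis of traffic equilibria. *Transportation Science* 38, 258–281.

Wang, T. (2026). Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

Ying, J. Q. and Miyagi, T. (2001). Sensitivity analysis for stochastic user equilibrium network flows: a dual approach. *Transportation Science* 35, 124–133.

## Appendix A: The two labels on the Braess network

We use the instance from the appendix of Bagchi and Boyles (2026). It has $d=6$ and $\theta=1$. Links $\mathtt{OA}$ and $\mathtt{BD}$ cost $a$, links $\mathtt{OB}$ and $\mathtt{AD}$ cost 5, and link $\mathtt{AB}$ costs zero. With two vehicles on each path, the target flows, the weights and the response to a unit toll on $\mathtt{AB}$ are as follows.

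| Link | $\mathtt{OA}$, $\mathtt{BD}$ | $\mathtt{OB}$, $\mathtt{AD}$ | $\mathtt{AB}$ |
|---|---|---|---|
| $b_l$ | 4.728 | 1.272 | 3.457 |
| $g_l$ | 0.825 | 1.272 | 3.457 |
| $x_l$ | −0.423 | 0.423 | −0.846 |

The last row comes from (4) and the following solution of (5)–(6).

| Node | $\mathtt O$ | $\mathtt A$ | $\mathtt B$ | $\mathtt D$ |
|---|---|---|---|---|
| $\alpha_v$ | 0 | −0.423 | 0.422 | −0.090 |
| $\beta_v$ | 0 | −0.512 | 0.333 | −0.090 |

For example, (5) at node $\mathtt A$ reads $4.728\,\alpha_{\mathtt A}=0.825\,\alpha_{\mathtt O}+3.903\,\beta_{\mathtt A}$. As Lemma 3 predicts, the largest label is $\alpha_{\mathtt B}$ and the smallest is $\beta_{\mathtt A}$. They differ by $0.934$, which is below $\gamma_{\mathtt{AB}}=1.424$.

The link residual at this flow equals $0.994$ times column $\mathtt{AB}$ of $\boldsymbol\Sigma$, so the Newton step in link flows is $-0.994\,\mathbf x$. It changes the flows on $\mathtt{OAD}$, $\mathtt{OBD}$ and $\mathtt{OABD}$ by $(-0.42,-0.42,0.84)$. This is the step that Bagchi and Boyles obtain by inverting $\mathbf I-\mathcal K$.
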